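\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\rank}{rank}
\renewcommand{\qedsymbol}{$\blacksquare$}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{\textbf{A Short Proof of the Asymptotic Non-Singularity of Ginibre and
Wigner Matrices with Uniformly Non-Degenerate Entries}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider real $n\times n$ random matrices whose entries are independent
(Ginibre) or independent up to symmetry (Wigner), and in which no off-diagonal
entry takes a single value with probability greater than a given $\kappa<1$.
We give a short proof that the probability of singularity is at most
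$Cn^{-1/2}$ in the first case and at most $Cn^{-1/4}$ in the second, where $C$
depends only on $\kappa$. This contains the universality theorem of Manrique,
P\'{e}rez-Abreu and Roy. Exponential bounds are now known in their setting by
much longer arguments, so our contribution is the proof and not the rates. In
the Wigner case, an identity valid for symmetric matrices of any rank takes us
directly to a linear equation. We need neither a quadratic Littlewood--Offord
inequality nor an analysis of how the rank grows with the matrix. The only
result quoted in the proof is Sperner's theorem.

\textit{Key terms:} Singularity probability, random symmetric matrix, biggest
jump, decoupling, Littlewood--Offord inequality, Sperner's theorem.
\end{abstract}

\section{Introduction and main results}

Throughout, $(\xi_{ij})_{1\leq i,j\leq n}$ is an array of real random
variables. As in \cite{MPR}, we call it a \emph{Ginibre matrix}, written
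$G_{n}$, when its $n^{2}$ entries are independent. We call it a \emph{Wigner
matrix}, written $W_{n}$, when it is symmetric and the entries with $i\leq j$
are independent. The entries may have different distributions, these may change
with $n$, and no moments are required. The \emph{biggest jump} of a random
variable $\xi$ is $\sup_{t\in\R}\Pr\{\xi=t\}$. The problem is to show that such
matrices are rarely singular, knowing only that the jumps stay away from $1$.

For Ginibre matrices the first results are due to Koml\'{o}s, who treated
Bernoulli entries \cite{Ko67} and then i.i.d.\ entries with any non-degenerate
distribution \cite{Ko68}. His rate $O(n^{-1/2})$ for Bernoulli entries, presented
in \cite{Bo}, was extended to non-identical distributions by Bruneau and
Germinet \cite{BG}. Wigner matrices are harder, because the determinant is
quadratic in the entries of a row. Costello, Tao and Vu \cite{CTV} introduced a
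quadratic Littlewood--Offord inequality to deal with this, and obtained the rate
$O(n^{-1/8+\varepsilon})$. The subject of this paper is the following result,
\cite[Theorem 1]{MPR}.

\begin{proposition}
\label{PropMPR} (Manrique, P\'{e}rez-Abreu and Roy, 2014). Fix $\kappa<1$ and
suppose that, for every $n$, all entries of $G_{n}$ and $W_{n}$ have biggest
jump less than $\kappa$. Then, for each $\varepsilon\in(0,1)$,
\[
\Pr\{\rank(G_{n})<n\}=O_{\kappa}(n^{-1/2}),\qquad
\Pr\{\rank(W_{n})<n\}=O_{\kappa,\varepsilon}(n^{-(1-\varepsilon)/4}).
\]
\end{proposition}

\begin{remark}
\label{RemMPR}
a) The proof in \cite{MPR} starts from a concentration inequality of Kesten.
For Ginibre matrices it continues with Koml\'{o}s's analysis of the strong rank.

b) For Wigner matrices it follows the plan of \cite{CTV}. One proves a quadratic
concentration inequality and sorts matrices into four classes (normal, abnormal,
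perfect and imperfect). One then shows that two classes are rare, estimates for
the other two the change of rank when a row and a column are added, and solves a
recursion for an exponential moment of the corank.
\end{remark}

Much faster rates are available at the price of longer proofs. Under the
hypothesis of Proposition~\ref{PropMPR}, a Ginibre matrix is singular with
exponentially small probability; see Bourgain, Vu and Wood \cite{BVW} and
Hunter, Kwan and Sauermann \cite{HKS}. For symmetric matrices of uniform signs,
a series of improvements including \cite{Ng,Ve,FJ} led to the exponential bound
of Campos, Jenssen, Michelen and Sahasrabudhe \cite{CJMS}. General Wigner
matrices are covered by the following special case of \cite[Theorem 1.1]{LYY}.

\begin{proposition}
\label{PropLYY} (Liang, Yu and Yu, 2026). If the off-diagonal entries of $W_{n}$
have biggest jump at most $\kappa\in(0,1)$, then
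$\Pr\{\rank(W_{n})<n\}\leq2e^{-cn}$, where $c>0$ depends only on $\kappa$.
\end{proposition}

\begin{remark}
a) The proof in \cite{LYY} treats coranks one, two and at least three
separately. It uses decoupling, a Fourier comparison, a weighted sum over
subspaces and the corank bound of Polavarapu \cite{Po}, which itself uses
\cite{HKS}.

b) For uniform signs, Ferber \cite{Fe} has given a short proof of the rate
$n^{-1/2}(\log n)^{O(1)}$. He counts kernel vectors modulo a prime by Fourier
analysis. That argument does not cover arbitrary real entries, and even for
integer entries reduction modulo a prime can destroy the bound on the jumps.
\end{remark}

\paragraph{1.1 Main results}

We prove the following statement without using any of the results above.

\begin{theorem}
\label{Main} For every $\kappa\in(0,1)$ there is a constant $C$, depending only
on $\kappa$, with the following property. Let $n\geq1$, and let $G_{n}$ and
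$W_{n}$ be a Ginibre and a Wigner matrix whose off-diagonal entries have biggest
jump at most $\kappa$. Then

a) $\Pr\{\rank(G_{n})<n\}\leq Cn^{-1/2}$;

b) $\Pr\{\rank(W_{n})<n\}\leq Cn^{-1/4}$.
\end{theorem}

\begin{remark}
a) Since $C$ depends only on $\kappa$, the distributions are free to vary with
$n$. Thus Theorem~\ref{Main} contains Proposition~\ref{PropMPR}, and removes the
$\varepsilon$ from it.

b) The diagonal entries may be constant. In particular, for $\kappa\in[1/2,1)$,
part b) applies to the adjacency matrix of a random graph with independent edges
whose probabilities lie in $[1-\kappa,\kappa]$. We do not consider jumps tending
to $1$, which are discussed in \cite{MPR} separately from its main theorem.
\end{remark}

The proof has three steps, of which the first two are the same for both
ensembles. First, a union bound shows that, with high probability, every
non-zero vector orthogonal to almost all the rows has many non-zero coordinates.
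Second, it follows that singularity typically puts a positive proportion of the
rows each in the span of the others, so it suffices to study one prescribed row.
Third, we show that if this row lies in the span of the others, then its entries
satisfy a linear equation with many non-zero coefficients. For $G_{n}$ this is
immediate. For $W_{n}$ the equation comes from comparing two copies of the
matrix that differ in a small part of that row and column.

Most of the ingredients have been used before. The counting of rows is due to
Rudelson and Vershynin \cite{RV}, and was applied to symmetric matrices by
Vershynin \cite{Ve}. We use it in the form given by Ferber, Kwan and Sauermann
\cite[Lemma 2.1]{FKS}. Our proof of part a) is their scheme adapted to general
entries, and we claim no new idea there. Decoupling was brought to this problem
in \cite{CTV}; we use the one-sided version, as does \cite{MPR}. The closest
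precedent for part b) is the work of Ferber and Jain \cite[Section 2]{FJ} on
sign matrices. They resample a small block of a row and observe that the
resulting coefficient vector is orthogonal to most rows of a principal
submatrix. Their Lemma~3.4 is an analogue of our Lemma~\ref{LemSpread}. However,
they first reduce to corank one, then distinguish whether that submatrix is
invertible, and work with its adjugate. Their reduction also loses a factor $n$,
which a bound of order $n^{-1/4}$ cannot absorb. Related arguments for sparse
random graphs, based on quadratic Littlewood--Offord inequalities, appear in
\cite{DGM,GKSS}.

Our simplification is to decouple the event that a row lies in the span of the
others, instead of a quadratic form. By Lemma~\ref{LemId}, two occurrences of
this event give a linear equation whatever the ranks of the matrices involved.
The union bound that justifies counting rows also controls the coefficients of
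this equation. As a result, the quadratic inequality, the four classes, the rank
increments and the recursion of Remark~\ref{RemMPR}.b all disappear, and no
reduction to corank one takes their place.

\section{Preliminaries on linear concentration}

We need two classical inequalities, and include their proofs. The first is the
form of the Kolmogorov--Rogozin inequality \cite{Ro} for point probabilities. As
usual, we reduce it to two-point distributions and apply the argument of
Erd\H{o}s \cite{Er}. This uses \emph{Sperner's theorem} \cite{Sp}: a family of
subsets of an $N$-element set, none of which contains another, has at most
$\binom{N}{\lfloor N/2\rfloor}$ members. We also recall that, with
$l=\lceil N/2\rceil$,
\begin{equation}
2^{-N}\binom{N}{\lfloor N/2\rfloor}=\prod_{j=1}^{l}\frac{2j-1}{2j}
\leq\prod_{j=1}^{l}\sqrt{\frac{2j-1}{2j+1}}\leq\frac{1}{\sqrt{N+1}}.
\label{EqBinom}
\end{equation}

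\begin{lemma}
[One linear equation]\label{LemLin} Let $\xi_{1},\ldots,\xi_{m}$ be independent
and let $z\in\R^{m}$. Suppose that there are at least $k\geq1$ indices $j$ for
which $z_{j}\neq0$ and $\xi_{j}$ has biggest jump at most $\kappa<1$. Then, for
every $t\in\R$,
\[
\Pr\Big\{\sum_{j=1}^{m}z_{j}\xi_{j}=t\Big\}\leq\frac{1}{\sqrt{(1-\kappa)k}}.
\]
\end{lemma}

\begin{proof}
Keep $k$ such indices, condition on the other variables, and replace $\xi_{j}$
by $z_{j}\xi_{j}$. We may thus assume that $m=k$ and that all $z_{j}=1$. Take an
independent copy $(\xi_{j}')$ of $(\xi_{j})$, and let $a_{j}\leq b_{j}$ be the
numbers $\xi_{j},\xi_{j}'$ in increasing order. Choosing $a_{j}$ or $b_{j}$ by
independent fair coins produces a vector with the distribution of $(\xi_{j})$.

Condition on the pairs, and put $D=\{j:a_{j}<b_{j}\}$ and $N=|D|$. Among the
sets $I\subseteq D$ with $\sum_{j\in I}(b_{j}-a_{j})=t-\sum_{j=1}^{k}a_{j}$,
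none contains another. By Sperner's theorem and (\ref{EqBinom}), the chosen
numbers add up to $t$ with conditional probability at most $(N+1)^{-1/2}$.
Finally, the events $\{j\in D\}$ are independent and have probability at least
$1-\kappa$, so
\[
\Big(\E\frac{1}{\sqrt{N+1}}\Big)^{2}\leq\E\frac{1}{N+1}
=\int_{0}^{1}\E(u^{N})\,du
\leq\int_{0}^{1}\big(\kappa+(1-\kappa)u\big)^{k}du
\leq\frac{1}{(1-\kappa)k}.\qedhere
\]
\end{proof}

The second inequality is usually attributed to Odlyzko \cite{Od}.

\begin{lemma}
[Subspaces]\label{LemSub} Let $X\in\R^{m}$ have independent coordinates, each
with biggest jump at most $\kappa$. If $H\subseteq\R^{m}$ is a subspace of
dimension $r$, then $\Pr\{X\in H\}\leq\kappa^{m-r}$.
\end{lemma}

\begin{proof}
On $H$, some $r$ coordinates determine the others. Once these coordinates of $X$
are given, $X\in H$ prescribes the value of each of the remaining $m-r$.
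\end{proof}

\section{Proof in the Ginibre case}

The two lemmas of this section serve both ensembles, so let $M$ be either of the
matrices in Theorem~\ref{Main}. Fix $\delta\in(0,1/4)$, depending only on
$\kappa$, such that
\[
\theta:=(1+\delta)\,\delta^{-2\delta}\kappa^{1-4\delta}<1.
\]
This is possible because the expression tends to $\kappa$ as $\delta\to0$. By
enlarging $C$ we may assume that $n\geq2/\delta$. Put
\[
k=\lfloor\delta n\rfloor\geq\frac{\delta n}{2},\qquad
\rho=\frac{1}{\sqrt{(1-\kappa)k}}=O_{\kappa}(n^{-1/2}).
\]

We say that $M$ is \emph{spread} if the following holds for every set $J$ of at
most $k$ indices: whenever $z\in\R^{n}$ is non-zero and $Mz$ vanishes outside
$J$, the vector $z$ has at least $k$ non-zero coordinates outside $J$.

\begin{lemma}
\label{LemSpread} $\Pr\{M\text{ is not spread}\}\leq n\theta^{n}$.
\end{lemma}

\begin{proof}
If $J$ and $z$ violate the definition, then some set $S$ of exactly $2k$ indices
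contains both $J$ and the support of $z$. The columns of the $(n-2k)\times2k$
block $(\xi_{ij})_{i\notin S,\,j\in S}$ are then linearly dependent.

For a fixed $S$, this block contains no diagonal entry and no pair
$\xi_{ij},\xi_{ji}$. In both ensembles its entries are therefore independent,
with biggest jump at most $\kappa$. By Lemma~\ref{LemSub}, a given column of the
block lies in the span of the others with probability at most $\kappa^{n-4k}$.
Summing over $S$ and over the columns, and using
$\binom{n}{2k}\delta^{2k}\leq(1+\delta)^{n}$, we obtain
\[
\Pr\{M\text{ is not spread}\}\leq2k\binom{n}{2k}\kappa^{n-4k}\leq n\theta^{n}.
\qedhere
\]
\end{proof}

For $1\leq i\leq n$, define the event
\[
E_{i}=\{M\text{ is spread and its }i\text{th row lies in the span of its other
rows}\}.
\]
It is determined by the ranks of finitely many submatrices, so it is Borel. By
Fubini's theorem we may estimate its probability with some of the independent
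entries held fixed, and the auxiliary vectors below need not be chosen
measurably.

\begin{lemma}
\label{LemRows}
$\displaystyle\Pr\{\rank(M)<n\}\leq2n\theta^{n}+\frac{2}{\delta}
\max_{1\leq i\leq n}\Pr\{E_{i}\}$.
\end{lemma}

\begin{proof}
Lemma~\ref{LemSpread} applies to $M^{\top}$ as well, so $M$ and $M^{\top}$ are
both spread outside an event of probability at most $2n\theta^{n}$. Suppose that
they are, and that $M^{\top}v=0$ for some $v\neq0$. Taking $J=\emptyset$, we see
that $v$ has at least $k$ non-zero coordinates, and $E_{i}$ occurs whenever
$v_{i}\neq0$. By Markov's inequality, the probability that $k$ or more of the
$E_{i}$ occur is at most $(n/k)\max_{i}\Pr\{E_{i}\}$, and $n/k\leq2/\delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Main}.a]
Fix all rows of $G_{n}$ except the $i$th, and choose $z\neq0$ orthogonal to
these $n-1$ rows. Whatever the $i$th row is, $G_{n}z$ vanishes outside $\{i\}$.
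So $E_{i}$ is impossible unless $z$ has at least $k$ non-zero coordinates
outside $\{i\}$. In that case $E_{i}$ forces $\sum_{j}z_{j}\xi_{ij}=0$, which
has probability at most $\rho$ by Lemma~\ref{LemLin}. Hence
$\Pr\{E_{i}\}\leq\rho$, and Lemma~\ref{LemRows} gives
\[
\Pr\{\rank(G_{n})<n\}\leq2n\theta^{n}+\frac{2\rho}{\delta}
=O_{\kappa}(n^{-1/2}).\qedhere
\]
\end{proof}

\section{Proof in the Wigner case}

In a symmetric matrix, a vector orthogonal to all rows but one depends on the
entries of the omitted row. The next lemma provides a substitute for this
vector. Note that $A$ may have any rank.

\begin{lemma}
\label{LemId} Let $A$ be a real symmetric matrix and let $d\in\R$. Suppose that
in each of the matrices
\[
\begin{pmatrix}d&x^{\top}\\ x&A\end{pmatrix},\qquad
\begin{pmatrix}d&x'^{\top}\\ x'&A\end{pmatrix}
\]
the first row lies in the span of the other rows. Then the system $Az=x-x'$ has
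a solution, and every solution satisfies $z^{\top}(x+x')=0$.
\end{lemma}

\begin{proof}
By hypothesis there are vectors $y,y'$ with $x=Ay$, $x'=Ay'$ and
$y^{\top}Ay=d=y'^{\top}Ay'$. Thus $y-y'$ is a solution. Since $A$ is symmetric,
any solution $z$ satisfies
\[
z^{\top}(x+x')=(Az)^{\top}(y+y')=(y-y')^{\top}A(y+y')=d-d=0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{Main}.b]
We estimate $\Pr\{E_{i}\}$. After relabelling the indices we may take $i=1$.
Write
\[
W_{n}=\begin{pmatrix}d&x^{\top}\\ x&A\end{pmatrix},\qquad
x=\begin{pmatrix}X\\ Y\end{pmatrix},\qquad
X=(\xi_{1j})_{2\leq j\leq k},\quad Y=(\xi_{1j})_{k<j\leq n},
\]
so that $d,A,X,Y$ are independent. Let $X'=(\xi_{1j}')_{2\leq j\leq k}$ be a
copy of $X$ independent of $W_{n}$. Define $x'$ and $E_{1}'$ by substituting
$X'$ for $X$ in both the first row and the first column. Given $(d,A,Y)$, the
events $E_{1}$ and $E_{1}'$ are independent and have the same conditional
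probability $p$. Therefore
\begin{equation}
\Pr\{E_{1}\}^{2}=(\E p)^{2}\leq\E(p^{2})=\Pr\{E_{1}\cap E_{1}'\}.
\label{EqDec}
\end{equation}

We have $\Pr\{X=X'\}\leq\kappa^{k-1}$. Now fix $d,A,X,X'$ with $X\neq X'$,
leaving only $Y$ random. We claim that $E_{1}\cap E_{1}'$ has conditional
probability at most $\rho$.

The vector $x-x'$ is non-zero and does not involve $Y$. By Lemma~\ref{LemId},
the event $E_{1}\cap E_{1}'$ is impossible unless $Az=x-x'$ is solvable. So fix
a solution $z=(z_{2},\ldots,z_{n})^{\top}$, necessarily non-zero. For every
value of $Y$, the vector
\[
W_{n}\begin{pmatrix}0\\ z\end{pmatrix}
=\begin{pmatrix}x^{\top}z\\ X-X'\\ 0\end{pmatrix}
\]
vanishes outside $\{1,\ldots,k\}$. Since $E_{1}$ requires $W_{n}$ to be spread,
it is impossible unless at least $k$ of $z_{k+1},\ldots,z_{n}$ are non-zero. In
that case we use the second assertion of Lemma~\ref{LemId}: on
$E_{1}\cap E_{1}'$,
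\[
2\sum_{j=k+1}^{n}z_{j}\xi_{1j}=-\sum_{j=2}^{k}z_{j}(\xi_{1j}+\xi_{1j}').
\]
The coefficients and the right-hand side are fixed, so Lemma~\ref{LemLin} proves
the claim.

By (\ref{EqDec}), we have $\Pr\{E_{i}\}^{2}\leq\kappa^{k-1}+\rho$ for every $i$.
Lemma~\ref{LemRows} now gives
\[
\Pr\{\rank(W_{n})<n\}\leq2n\theta^{n}
+\frac{2}{\delta}\big(\kappa^{k-1}+\rho\big)^{1/2}=O_{\kappa}(n^{-1/4}).\qedhere
\]
\end{proof}

\end{document}
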